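\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hb}{\hat\beta}
\newcommand{\hbi}{\hat\beta^{/i}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\alo}{\mathrm{alo}}
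\newcommand{\loo}{\mathrm{loo}}

\title{\textbf{Accuracy of Approximate Leave-One-Out for\\
Non-Differentiable Losses and Non-Gaussian Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators of the form
\[
\hb=\argmin_{\beta\in\mathcal C}\ \sum_{j=1}^n\ell(x_j^\top\beta;y_j)+\lambda R(\beta),
\]
where $\ell$ is convex, $R$ is strongly convex, $\mathcal C\subset\R^p$ is closed and convex, and $p$ may be proportional to $n$. Wang, Zhou, Maleki, Lu and Mirrokni derived approximate leave-one-out (ALO) formulas for non-differentiable instances, and justified them when $\ell$ and $R$ are twice differentiable. Later guarantees allow nonsmooth regularizers, but require a differentiable loss and Gaussian features. We prove that ALO, wherever it is defined, is consistent for every convex Lipschitz loss and every strongly convex regularizer minimized at the origin, with or without constraints. The features may have any well-conditioned strongly log-concave law. The error has order $n^{-1/2}$ under a nondegeneracy condition on the fit, and order at most $n^{-1/12}$ without it. For smooth losses and for the support vector machine, the rate $n^{-1/2}$ needs no such condition. An example shows that this rate cannot be improved in general.
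\end{abstract}

\section{Introduction}

\subsection{Motivation}

Given observations $(x_j,y_j)\in\R^p\times\R$, $j\le n$, many learning methods compute
\begin{equation}\label{eq:main}
\hb=\argmin_{\beta\in\mathcal C}\ \sum_{j=1}^n\ell(x_j^\top\beta;y_j)+\lambda R(\beta).
\end{equation}
When $p$ is comparable to $n$, leave-one-out cross validation estimates the risk of $\hb$ with little bias, at the price of $n$ further fits. ALO replaces these fits by a linearization at $\hb$.

Wang, Zhou, Maleki, Lu and Mirrokni \cite{WZMLM} obtained ALO formulas for nonsmooth losses, nonsmooth regularizers and constraints. Their accuracy guarantee combines their equivalence theorems with a bound from \cite{RM}, and it applies only when $\ell$ and $R$ are both twice differentiable. The strongest general guarantee since then is due to Bellec \cite[Theorem~7.1]{B2}. It bounds the mean squared difference between ALO and leave-one-out predictions by $C/n$ for every finite strongly convex regularizer minimized at zero. It assumes that the features are Gaussian and that the loss has a bounded Lipschitz derivative. The second assumption excludes the support vector machine (SVM), least absolute deviations and quantile regression.

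This paper goes further in three ways.
\begin{enumerate}
\item \emph{Nonsmooth losses.} We allow any convex Lipschitz loss, together with a nonsmooth regularizer and convex constraints. For the SVM we obtain mean squared error $C/n$. To our knowledge, this is the first accuracy guarantee for ALO with a non-differentiable loss in the proportional regime.
\item \emph{Non-Gaussian features.} All our upper bounds hold for strongly log-concave features whose log-density has a bounded Hessian. The coordinates may be dependent, and the observations may have different laws. For smooth losses this extends the bound $C/n$ beyond Gaussian designs, with no loss in the rate.
\item \emph{Optimality.} The order $1/n$ cannot be improved over this class of problems.
\end{enumerate}

\subsection{Other Related Work}

Leave-one-out approximations for the SVM go back to Opper and Winther \cite{OW} and to the span rule of Vapnik and Chapelle \cite{VC}. The latter is exact if deleting a point leaves the sets of support vectors unchanged. We do not assume any such stability.

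Auddy, Zou, Rahnama Rad and Maleki \cite{AZRM} proved that ALO is consistent for the elastic net by counting changes of the active set. Lin et al.\ \cite{Lin} sharpened this approach for block-separable penalties. They bound the error caused by freezing the active set by $O(n^{-1/2}\log^{3/2}n)$, and they allow unbounded scores with three moments. Both papers assume smooth losses and Gaussian features. Non-Gaussian designs appear in the asymptotic analysis of regularized regression \cite{EK,HS}. The accuracy of leave-one-out itself is studied in \cite{ZARM}.

We take two ideas from Bellec \cite{B1,B2}. One is to compare both the ALO weight and the true leave-one-out correction with a trace, using the second-order Stein formula of \cite{BZ}. The other is that fixing the primal and dual solutions confines the design to an affine set, on which its law is tilted by a determinant. His estimates use the bound on the curvature of the loss and the Gaussian law. To do without the curvature bound, we control curvature on average through integration by parts, and we condition on smaller affine sets, on which the determinant is only quadratic. To do without the Gaussian law, we apply the resulting estimate along the whole path from the leave-one-out fit to the full fit.

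\subsection{Organization of the Paper}

Section~\ref{sec:prelim} sets out the assumptions and the ALO formula. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:app} applies it to specific models. Section~\ref{sec:disc} discusses its limits. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The matrix $X$ has rows $x_j^\top$, and $X_V$ keeps the rows in $V$. A subscript $-i$ deletes the $i$th row or entry. Dots denote derivatives of scalar functions, $f^*$ is the Fenchel conjugate of $f$, and $W_2$ is the quadratic Wasserstein distance. We put $\E[Y;\mathcal A]=\E[Y1_{\mathcal A}]$. Positive constants $C,c,C_0,C_1,\dots$ depend only on the numbers $\kappa\ge1$ and $\mu>0$ below.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Description}

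We absorb $\lambda$ and the convex indicator of $\mathcal C$ into $R$, and write $\ell_j=\ell(\cdot\,;y_j)$ for a jointly measurable $\ell$. Let $\hbi$ be the fit without observation $i$. Given an error function $d$ and approximations $\tilde y_i$ of $x_i^\top\hbi$, put
\[
\loo=\frac1n\sum_i d(y_i,x_i^\top\hbi),\qquad \alo=\frac1n\sum_i d(y_i,\tilde y_i).
\]

\begin{assumption}\label{as:problem}
Each $\ell_j:\R\to\R$ is convex and $1$-Lipschitz. The function $R:\R^p\to(-\infty,\infty]$ is closed, proper, $\mu$-strongly convex and minimized at $0$.
\end{assumption}

\begin{assumption}\label{as:data}
The pairs $(x_j,y_j)$ are independent, and $p\le\kappa n$.
\begin{enumerate}
\item The vector $\sqrt n\,x_j$ has mean of norm at most $\kappa$. Its negative log-density is $C^2$, with Hessian between $I/\kappa$ and $\kappa I$.
\item There is a subspace $\mathcal I\subset\R^p$ of dimension at most $\kappa$ such that $y_j$ and $x_j$ are conditionally independent given the projection of $x_j$ onto $\mathcal I$.
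\end{enumerate}
\end{assumption}

The second condition allows any single-index or multi-index model, with arbitrary link and noise. ALO is invariant under linear changes of coordinates. Gaussian features with any nonsingular covariance are therefore included, provided strong convexity is measured in the covariance metric, as in \cite{B2}.

\subsection{Primal and Dual Correspondence}

Put $u=X\hb$. A \emph{dual solution} is a vector $\theta\in[-1,1]^n$ with $-\theta_j\in\partial\ell_j(u_j)$ for all $j$ and $v:=X^\top\theta\in\partial R(\hb)$. One exists because the losses are finite. With $s=u-\theta$, the two inclusions read
\[
u_j=\prox_{\ell_j}(s_j),\qquad \hb=\nabla R^*(v).
\]
Strong convexity and $0\in\partial R(0)$ give
\begin{equation}\label{eq:size}
\mu|\hb|^2\le v^\top\hb=\theta^\top u,\qquad \mu|\hb|\le\|X\|\,|\theta|\le\|X\|\sqrt n .
\end{equation}
Let $G_i$ be the conjugate of the leave-$i$-out objective. Its gradient is monotone and $\mu^{-1}$-Lipschitz, and
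\begin{equation}\label{eq:path}
\hbi=\nabla G_i(0),\qquad \hb=\nabla G_i(\theta_ix_i).
\end{equation}
In particular $f_i:=\hb-\hbi$ satisfies $|f_i|\le|\theta_i|\,|x_i|/\mu$.

\subsection{The ALO Formula}

\begin{definition}\label{def:reg}
The fit is \emph{regular} if the following hold for some dual solution: each $\prox_{\ell_j}$ has a derivative $P_j\in[0,1]$ at $s_j$; the map $\nabla R^*$ has a derivative $Q$ at $v$; and $X_VQX_V^\top$ is invertible, where $V=\{j:P_j=0\}$. We denote this event by $\cE$.
\end{definition}

The last condition is void if $V$ is empty. Let $P$ and $\Lambda$ be diagonal with entries $P_j$ and $\Lambda_j=P_j/(1-P_j)\in[0,\infty]$. Then $\Lambda_j=1/\ddot\ell_j(u_j)$ where the loss is smooth, and $\Lambda_j=0$ at a kink. Define
\begin{equation}\label{eq:KA}
K=K(X)=(\Lambda+XQX^\top)^{-1},\qquad A=A(X)=Q-QX^\top KXQ .
\end{equation}
Indices with $\Lambda_j=\infty$ are removed before inverting and give zero rows and columns of $K$. Let $K_i$ and $A_i$ be the same matrices with observation $i$ deleted, keeping $Q$ and the other $\Lambda_j$. They satisfy $0\preceq A\preceq A_i\preceq Q\preceq I/\mu$, and $A_i-A$ has rank at most one. On $\cE$ the ALO prediction is
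\begin{equation}\label{eq:alo}
\tilde y_i=u_i-a_i\theta_i,\qquad a_i=x_i^\top A_ix_i .
\end{equation}
A single inversion suffices, since $a_i=1/K_{ii}-\Lambda_i$ if $\Lambda_i<\infty$, and $a_i=x_i^\top Ax_i$ otherwise.

\begin{remark}
Formula \eqref{eq:alo} is a common form of the formulas in \cite{WZMLM}. For smooth problems $A_i=(\nabla^2R(\hb)+\sum_{j\ne i}\ddot\ell_j(u_j)x_jx_j^\top)^{-1}$, so \eqref{eq:alo} is the Newton step. Letting $\ddot\ell_j\to\infty$ for $j\in V$ gives their weights for nonsmooth losses. If $\prox_R$ has Jacobian $\mathsf J$ at $\hb+v$, then $Q=(I-\mathsf J)^{-1}\mathsf J$, which gives their proximal formula. For constrained problems, \eqref{eq:alo} is their formula without its final projection onto $\mathcal C$.
\end{remark}

If the fit is not regular but $\hb=0$, we set $\tilde y_i=0$. ALO is thus defined on $\cG=\cE\cup\{\hb=0\}$, and this event is generic.

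\begin{proposition}\label{prop:generic}
Suppose that Assumption~\ref{as:problem} holds and that $X$ has a density conditionally on $y$. Then for Lebesgue-almost every $\lambda>0$, the problem with regularizer $\lambda R$ has $\mathbb P(\cG)=1$.
\end{proposition}

\section{Accuracy of the ALO Formula}\label{sec:main}

We measure accuracy by
\[
\Delta=1_{\cG}\Big(\frac1n\sum_{i=1}^n r_i^2\Big)^{1/2},\qquad r_i=\tilde y_i-x_i^\top\hbi .
\]
If $d$ is $1$-Lipschitz in the prediction, then $|\alo-\loo|\le\Delta$ on $\cG$. For squared error, $|\sqrt{\alo}-\sqrt{\loo}|\le\Delta$ on $\cG$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:problem} and~\ref{as:data} hold, and let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] \emph{Any loss and any regularizer.} With no further assumption,
\[
\E\big[\Delta;\ \dist(\hb,\mathcal I)>\alpha\sqrt n\,\big]\le\frac{C}{\alpha^5\sqrt n}
\qquad\text{and}\qquad \E\Delta\le\frac{C}{n^{1/12}}.
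\]
\item[(b)] \emph{Any loss and a norm-type regularizer.} Suppose $R=R_1+R_2$, where $R_1$ is convex with $\kappa$-Lipschitz gradient and $R_2$ is closed, convex and positively homogeneous. Then
\[
\E\big[\Delta^2;\ |\hb|>\alpha\sqrt n\,\big]\le\frac{C}{\alpha^2n}.
\]
\item[(c)] \emph{A smooth loss and any regularizer.} If each $\ell_j$ has a $\kappa$-Lipschitz derivative, then
\[
\E\Delta^2\le \frac Cn .
\]
\end{enumerate}
\end{theorem}

In our scaling, a coefficient vector that produces predictions of order one has norm of order $\sqrt n$. The event in (b) thus says that the fit is not negligible. The event in (a) says the same about the part of the fit outside the index space. Part (b) covers a ridge term plus any seminorm, with or without a cone constraint.

\begin{proposition}\label{prop:lower}
For every $n$ there is a problem as in Theorem~\ref{thm:main}(c), with $p=n$, $\kappa=\mu=1$ and Gaussian features, that is always regular and satisfies
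\[
\E\Delta\ \ge\ \E\Big|\frac1n\sum_ir_i\Big|\ \ge\ \frac{c}{\sqrt n}.
\]
\end{proposition}

\section{Applications}\label{sec:app}

\subsection{Linear SVM and Other Nonsmooth Losses}

\begin{corollary}\label{cor:svm}
Let $y_j\in\{-1,1\}$, $\ell(u;y)=(1-yu)_+$ and $R(\beta)=\mu|\beta|^2/2$, with any $\mu>0$. Suppose that Assumption~\ref{as:data} holds and $p\ge n/\kappa$. Then the fit is almost surely regular and $\E\Delta^2\le C/n$. For the misclassification error $d(y,u)=1\{yu\le0\}$, we have $\E|\alo-\loo|\le Cn^{-1/3}$.
\end{corollary}

Parts (a) and (b) of Theorem~\ref{thm:main} also apply directly to the absolute, quantile and $\varepsilon$-insensitive losses. They include problems in which both terms are nonsmooth, such as the elastic-net SVM.

\subsection{Squared Loss with Norm Penalties or Constraints}

\begin{corollary}\label{cor:square}
In Theorem~\ref{thm:main}(c), replace the requirement that $\ell_j$ be $1$-Lipschitz by $\E\exp(\dot\ell_j(0)^2/\kappa)\le2$. Then $\E\Delta^2\le C(\log n)/n$ for $n\ge2$.
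\end{corollary}

For sub-Gaussian responses, this covers ridge regression over the positive orthant or the positive semidefinite cone. After a ridge term is added, it also covers the generalized LASSO, group LASSO, SLOPE, $\ell_\infty$ and nuclear norm problems considered in \cite{WZMLM}.

\section{Discussion}\label{sec:disc}

\paragraph{Irregular fits.} Our bounds concern the event $\cG$ on which ALO is defined. For smooth losses and Gaussian features, Bellec \cite{B2} also extends the formula to irregular fits, and so obtains a statement without such an event at every $\lambda$. We rely instead on Proposition~\ref{prop:generic}, which excludes a null set of tuning values. No value is excluded for the SVM.

\paragraph{Remaining restrictions.} As in \cite{AZRM,B2,Lin}, the regularizer must be strongly convex. The plain LASSO and an unpenalized intercept are therefore not covered. Our proof also needs a smooth feature density, so it says nothing about discrete designs. We do not claim that the exponent $1/12$ or the powers of $\alpha$ are sharp.

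\section{Proofs of the Main Results}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} bounds the terms of the decomposition \eqref{eq:decomp} below, one at a time.

\subsection{Standard Tools and a Decomposition of the Error}

Let $\rho=e^{-\varphi}$ be a probability density on a Euclidean space, with $\varphi\in C^2$ and $\nabla^2\varphi\succeq I/\kappa$. We use the following facts.
\begin{enumerate}
\item[(F1)] The Poincar\'e inequality $\mathrm{Var}_\rho\, g\le\kappa\E_\rho|\nabla g|^2$ holds, and centered $1$-Lipschitz functions are sub-Gaussian with variance proxy $\kappa$. Moreover $W_2^2(\nu,\rho)\le2\kappa\,\mathrm{KL}(\nu|\rho)$ for every $\nu$, and $2\,\mathrm{KL}(\nu|\rho)\le\kappa\E_\nu|\nabla\log(\nu/\rho)|^2$ if $\nu$ has a positive $C^1$ density \cite{BGL,OV}.
\item[(F2)] For a log-concave random vector $Y$ and a seminorm $q$, we have $(\E q(Y)^4)^{1/4}\le C\,\E q(Y)$, with $C$ universal \cite{Borell}.
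\item[(F3)] Suppose also that $\nabla^2\varphi\preceq\kappa I$. For a vector field $h\in W^{1,2}(\rho)$, put $\delta h=\nabla\varphi^\top h-\dv h$. Then $\E(\delta h)^2\le\kappa\E|h|^2+\E\|\nabla h\|_F^2$. Indeed, two integrations by parts give $\E(\delta h)^2=\E h^\top\nabla^2\varphi\,h+\E\tr[(\nabla h)^2]$ for test fields, which are dense. The Gaussian case is the formula of \cite{BZ}.
\item[(F4)] Let an $n\times p$ matrix, $p\le\kappa n$, have independent centered rows whose one-dimensional marginals are $C$-sub-Gaussian. For $t\ge1$, its norm exceeds $C't\sqrt n$ with probability at most $e^{-nt^2}$. This is the usual net bound \cite[Chapter~4]{Ver}.
\item[(F5)] The change of variables formula holds for an injective map on a measurable subset of $\R^m$ that is differentiable, relative to that subset, at each of its points \cite[263D]{Fre}.
\end{enumerate}

\begin{lemma}\label{lem:slice}
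Suppose that $I/\kappa\preceq\nabla^2\varphi\preceq\kappa I$ and that $\rho$ has mean $\bar z$. Let $T$ be an orthogonal projection of rank at most $\kappa$, and let $\rho^a$ be the conditional law given $Tz=a$. Then $W_2(\rho^a,\rho)\le C(1+|a-T\bar z|)$.
\end{lemma}
\begin{proof}
Translate the slice $Tz=a'$ onto the slice $Tz=a$. The gradients of the two potentials then differ by at most $\kappa|a-a'|$. By (F1), $W_2(\rho^a,\rho^{a'})\le(1+\kappa^2)|a-a'|$. Average the square over $a'=Tz$ with $z\sim\rho$.
\end{proof}

Let $\cU=\mathcal I^\perp$, let $\Pi$ be the projection onto $\cU$, and put $b=\Pi\hb$. Condition on $y$ and $X(I-\Pi)$. The losses are then fixed, and
\[
x_j=m_j+z_j/\sqrt n ,
\]
where $m_j$ is fixed and the $z_j\in\cU$ are independent and centered. Each $z_j$ has a density $\rho_j=e^{-\varphi_j}$ on $\cU$ with $I/\kappa\preceq\nabla^2\varphi_j\preceq\kappa I$.

Lemma~\ref{lem:slice} gives $\sum_j|m_j|^2\le C(1+\|X(I-\Pi)\|_F^2)\le C(1+\|X\|^2)$. By (F4), outside an event of probability $e^{-n}$,
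\begin{equation}\label{eq:means}
\sum_j|m_j|^2\le C .
\end{equation}
We always have $\Delta\le2\|X\|^2/\mu$, so events of exponentially small probability can be ignored. \emph{Until the end of Section~\ref{sec:finish}, we fix conditioning values that satisfy \eqref{eq:means}, and $\E$ denotes the conditional expectation.}

Let $Z$ have rows $z_j^\top$ and density $\rho=\prod_j\rho_j$. Define
\[
\Sigma_j=\E z_jz_j^\top\preceq\kappa\Pi,\qquad \eta_j=\big(z_j-\Sigma_j\nabla\varphi_j(z_j)\big)/\sqrt n .
\]
The vector $\eta_j$ vanishes for Gaussian features. In general it is a $C/\sqrt n$-Lipschitz function of $z_j$, and integration by parts gives
\begin{equation}\label{eq:orth}
\E\eta_j=0,\qquad \E\eta_jz_j^\top=0 .
\end{equation}
Let $\cB$ be the event that the three matrices with rows $z_j/\sqrt n$, $\nabla\varphi_j(z_j)/\sqrt n$ and $\eta_j$ have norm at most $C_0$. By (F1) and (F4), we can choose $C_0$ so that $\mathbb P(\cB^c)\le3e^{-n}$. On $\cB$ we have $\|X\|\le C$ and $|f_i|\le C|\theta_i|$.

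On $\cE$, put $\gamma_i=\tr(\Sigma_iA_i)/n$ and $S_i=\nabla\varphi_i(z_i)^\top\Sigma_if_i/\sqrt n-\theta_i\gamma_i$. Then
\begin{equation}\label{eq:decomp}
r_i=x_i^\top f_i-\theta_ia_i=m_i^\top f_i+S_i+\eta_i^\top f_i+\theta_i(\gamma_i-a_i).
\end{equation}
The following crude bound handles small values of $|b|$.

\begin{lemma}\label{lem:crude}
For each of the choices $q_i=z_i/\sqrt n$, $q_i=\eta_i$ and $q_i=x_i$,
\[
\E\Big[\frac{\sum_i(q_i^\top f_i)^2}{1+|b|^2};\ \cB\Big]\le C .
\]
\end{lemma}
\begin{proof}
In the first two cases $q_i^\top f_i=q_i^\top b-q_i^\top\Pi\hbi$. On $\cB$ we have $\sum_i(q_i^\top b)^2\le C|b|^2$ and $1+|\Pi\hbi|^2\le C(1+|b|^2)$. By independence, $\E[(q_i^\top\Pi\hbi)^2/(1+|\Pi\hbi|^2)]\le C/n$. The third case follows from the first and \eqref{eq:means}.
\end{proof}

\subsection{Derivatives of the Solution}

For $\xi=(s,v)$ put $u(\xi)=(\prox_{\ell_j}(s_j))_j$, $\theta(\xi)=u(\xi)-s$ and $\beta(\xi)=\nabla R^*(v)$. The optimality conditions are
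\[
F(Z,\xi):=\big(u(\xi)-X\beta(\xi),\ v-X^\top\theta(\xi)\big)=0 .
\]
Where $P$ and $Q$ exist, the derivative of $F$ in $\xi$ and its determinant are
\[
N(X)=\begin{pmatrix}P&-XQ\\X^\top(I-P)&I\end{pmatrix},\qquad J(X)=\det\big(P+XQX^\top(I-P)\big).
\]
The determinant equals $\prod_j(1-P_j)\cdot\det(\Lambda+XQX^\top)$, with both factors restricted to $\{j:P_j<1\}$. Hence $J\ge0$, and $J>0$ exactly when $X_VQX_V^\top$ is invertible. In that case $K=(I-P)(P+XQX^\top(I-P))^{-1}$. With $P$ and $Q$ held fixed, the determinant formula for a rank-two update gives, for all vectors $c\in\R^n$ and $\zeta\in\R^p$,
\begin{equation}\label{eq:J}
J(X+c\zeta^\top)=J(X)\big[(1+c^\top KXQ\zeta)^2+(c^\top Kc)(\zeta^\top A\zeta)\big].
\end{equation}

Let $Z\in\cE$. The solutions of $F(Z,\cdot)=0$ form a convex set. Since $N$ is invertible, $\xi$ is isolated in this set, and is therefore the only solution. In particular $\cE$ is Borel, as an injective projection of a Borel set. As $Z'\to Z$, the solutions at $Z'$ stay bounded, so they converge to $\xi$. Expanding $F$ to first order shows that any selection of solutions is differentiable at $Z$, with $d\xi=-N^{-1}\partial_ZF\,dZ$. Explicitly,
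\begin{equation}\label{eq:deriv}
d\theta=-K\big(dX\,\hb+XQ\,dX^\top\theta\big),\qquad d\hb=A\,dX^\top\theta-QX^\top K\,dX\,\hb .
\end{equation}

\paragraph{Smoothing.} Convolve each $\ell_j$ and $R^*$ with a mollifier, and subtract a linear function from the smoothed $R^*$ so that its gradient vanishes at $0$. We call the result a \emph{smooth problem}. It satisfies Assumption~\ref{as:problem}, keeps any Lipschitz bound on $\dot\ell_j$, and is regular at every $Z$. As the bandwidth tends to zero, the losses and $\nabla R^*$ converge uniformly. Limit points of the solutions therefore satisfy the original optimality conditions. Hence $\hb$ and all $\hbi$ converge to the original fits, for every $Z$.

\begin{lemma}\label{lem:sobolev}
The map $Z\mapsto\hb$ lies in $W^{1,2}(\rho)$, and $D_i=\partial\hb/\partial z_i$ satisfies $\E\|D_i\|_F^2\le C$. Moreover $\E[S_i^2;\cE]\le C/n$.
\end{lemma}
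\begin{proof}
Consider first a smooth problem, for which $\nabla^2G_i(\theta_ix_i)=A_i$. Put
\[
g=\Pi(\hb+\theta_iA_ix_i),\qquad \chi=\frac{\ddot\ell_i(u_i)}{1+a_i\ddot\ell_i(u_i)} .
\]
Differentiating \eqref{eq:path} and $\theta_i=-\dot\ell_i(x_i^\top\hb)$ gives
\[
\sqrt n\,\nabla_{z_i}\theta_i=-\chi g,\qquad \sqrt n\,D_i=\theta_iA_i\Pi-\chi A_ix_ig^\top .
\]
Since $\chi|A_ix_i|^2\le\chi a_i/\mu\le1/\mu$, we get $n\|D_i\|_F^2\le Cn+C\chi|g|^2$. The same two formulas give
\[
\sqrt n\,\dv_{z_i}(\theta_ib)=\theta_i^2\tr(\Pi A_i)-\chi|g|^2 .
\]
Integrate by parts and use that $\hbi$ is independent of $z_i$:
\[
|\E\dv_{z_i}(\theta_ib)|=|\E\,\theta_i\nabla\varphi_i^\top\hb|\le\E|\nabla\varphi_i^\top\hbi|+\E|\nabla\varphi_i|\,|f_i|\le C\sqrt n .
\]
Here we used $\E\nabla\varphi_i\nabla\varphi_i^\top=\E\nabla^2\varphi_i\preceq\kappa I$ and \eqref{eq:size} for the deleted fit. Thus $\E\chi|g|^2\le Cn$ and $\E\|D_i\|_F^2\le C$, uniformly in the bandwidth. By \eqref{eq:size}, the smoothed fits converge in $L^2(\rho)$. Weak compactness now gives the first claim in general.

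Next apply (F3), in the variable $z_i$, to $h=\Sigma_if_i$. This gives
\[
\E\big(\nabla\varphi_i^\top\Sigma_if_i-\tr(\Sigma_iD_i)\big)^2\le C .
\]
Almost everywhere on $\cE$, the weak derivative agrees with \eqref{eq:deriv}. There $D_i-\theta_iA_i\Pi/\sqrt n$ has rank at most two, so $|\tr(\Sigma_iD_i)-\sqrt n\,\theta_i\gamma_i|\le C(1+\|D_i\|_F)$. The bound on $S_i$ follows.
\end{proof}

\subsection{Moving One Observation Without Changing the Solution}

Fix $i$, and let $\omega$ stand for either $\theta$ or $u$. For $Z\in\cE$ with $\omega_{-i}^\top\theta_{-i}\ne0$, put
\[
w=\frac{\theta_i\,\omega_{-i}}{\omega_{-i}^\top\theta_{-i}},\qquad k_i=w^\top K_iw .
\]
If the denominator vanishes, we set $|w|=k_i=\infty$. Otherwise let $c\in\R^n$ have $c_i=1$ and $c_{-i}=-w$, so that $c^\top\theta=0$. The \emph{leaf} through $Z$ is
\[
\mathcal L(Z)=\{Z+c\zeta^\top:\ \zeta\in\cU,\ \zeta\perp b\}.
\]
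Neither $X\hb$ nor $X^\top\theta$ changes along the leaf, so the same $\xi$ is a solution at all its points. A point of the leaf is regular exactly when $J>0$ there. All regular points of a leaf therefore share $\xi$, $P$, $Q$ and $w$, and they have the same leaf.

Split $\{Z\in\cE:\omega_{-i}^\top\theta_{-i}\ne0\}$ into $\cE_1$, where $b\ne0$, and $\cE_{1/2}$, where $b=0$.

\begin{lemma}\label{lem:law}
Let $\sigma\in\{1,1/2\}$. For $Z\in\cE_\sigma$, let $\nu_Z$ be the probability measure on $\mathcal L(Z)$ with density proportional to $\rho J^\sigma$. Then $\E[g;\cE_\sigma]=\E[\nu_Z(g);\cE_\sigma]$ for every Borel $g\ge0$.
\end{lemma}
\begin{proof}
Fix $\zeta\in\cU$. Let $\bar\zeta$ be its projection onto $b^\perp$ if $\sigma=1$, and let $\bar\zeta=\zeta$ if $\sigma=1/2$. Put $\Gamma=c\bar\zeta^\top$, which is a function of $\xi$, and $T_\zeta Z=Z+\Gamma$. The map $T_\zeta$ is a bijection from $\{Z\in\cE_\sigma:T_\zeta Z\in\cE_\sigma\}$ onto the corresponding set for $-\zeta$, with inverse $T_{-\zeta}$. It is differentiable relative to its domain. By Sylvester's determinant identity,
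\[
\det DT_\zeta=\det\big(I-\partial_\xi\Gamma\,N^{-1}\partial_ZF\big)=\frac{\det(N-\partial_ZF\,\partial_\xi\Gamma)}{\det N}.
\]
Note that $\partial_ZF[d\Gamma]=-(d\Gamma\,\beta,\ d\Gamma^\top\theta)/\sqrt n$. Write $X'=X+\Gamma/\sqrt n$.

If $\sigma=1$, the identities $\Gamma\beta=0$ and $\Gamma^\top\theta=0$ hold for all nearby $\xi$. Differentiating them gives $d\Gamma\,\beta=-\Gamma\,d\beta$ and $d\Gamma^\top\theta=-\Gamma^\top d\theta$. Hence $N-\partial_ZF\,\partial_\xi\Gamma=N(X')$, and $\det DT_\zeta=J(X')/J(X)$.

If $\sigma=1/2$, the second of these relations still holds, while $d\Gamma\,\beta=dc\,\zeta^\top b=0$. So $X$ is replaced by $X'$ only in the lower left block of $N$, and
\[
\det DT_\zeta=1+c^\top KXQ\zeta/\sqrt n .
\]
The derivative of $b$ vanishes almost everywhere on $\cE\cap\{b=0\}$. On $\cE_{1/2}$ we have $dX\,\hb=0$ and $\theta\neq0$, so \eqref{eq:deriv} gives $\Pi A\Pi=0$ almost everywhere on this set. By \eqref{eq:J}, $|\det DT_\zeta|=(J(X')/J(X))^{1/2}$ almost everywhere.

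In both cases, (F5) shows that $T_\zeta$ preserves the measure $\mathfrak m(dZ)=J^{-\sigma}dZ$. Put $h=\rho J^\sigma$. Let $\phi$ be the standard normal density on the span of $b$, with $\phi=1$ if $b=0$. The integral $L(Z)=\int_{\cU}h(T_\zeta Z)\phi(\zeta-\bar\zeta)\,d\zeta$ is finite, positive and constant on each leaf. We have
\[
\E[\nu_Z(g);\cE_\sigma]=\int_{\cU}\int_{\cE_\sigma} g(T_\zeta Z)\,\frac{h(Z)\,h(T_\zeta Z)\,\phi(\zeta-\bar\zeta)}{L(Z)}\,\mathfrak m(dZ)\,d\zeta .
\]
The fraction vanishes unless $T_\zeta Z\in\cE_\sigma$. The substitution $(Z,\zeta)\mapsto(T_\zeta Z,-\zeta)$ preserves both the fraction and the measure, and it replaces $g(T_\zeta Z)$ by $g(Z)$. Integrating out $\zeta$ then leaves $\E[g;\cE_\sigma]$.
\end{proof}

\subsection{Concentration of the ALO Weights}

Along a leaf, the other rows change by a rank-one matrix. The next lemma describes the effect of such a change. Its bounds do not depend on $\Lambda$.

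\begin{lemma}\label{lem:algebra}
Let $0\preceq Q\preceq I/\mu$, let $\Lambda$ be diagonal with entries in $(0,\infty)$, and define $K(\cdot)$ and $A(\cdot)$ by \eqref{eq:KA}. For $Y=Y_0-wx^\top$, put
\[
a=x^\top A(Y)x,\qquad k=w^\top K(Y)w,\qquad A_0=A(Y_0),\qquad a_0=x^\top A_0x .
\]
Then $A(Y)-A_0$ has rank at most two. There is a vector $\hat g$ with $|\hat g|\le1$, depending only on $(Y_0,w,Q,\Lambda)$, such that for every $\eta$,
\begin{align*}
|a_0-a-ka_0^2|&\le3|x|\,|\hat g^\top x|/\mu,\\
|\eta^\top A(Y)x|&\le2|\eta^\top A_0x|+\big(2|\eta|\,|\hat g^\top x|+|x|\,|\hat g^\top\eta|\big)/\mu .
\end{align*}
\end{lemma}
\begin{proof}
Put $g=QY_0^\top K(Y_0)w$, $t=g^\top x$ and $k_0=w^\top K(Y_0)w$. Then $|g|^2\le k_0/\mu$. Let $\hat g=g/|g|$, or $\hat g=0$ if $g=0$.

The system $\Lambda e+Yf=h_1$, $f=Q(Y^\top e+h_2)$ has the unique solution
\[
e=K(Y)(h_1-YQh_2),\qquad f=QY^\top K(Y)h_1+A(Y)h_2 .
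\]
The same pair solves the system for $Y_0$ with right sides $h_1+(x^\top f)w$ and $h_2-(w^\top e)x$. Taking $h_1=0$ shows that the range of $A(Y)-A_0$ lies in the span of $g$ and $A_0x$.

Now take $(h_1,h_2)=(c_1w,c_2x)$, and put $q_1=c_1+x^\top f$ and $q_2=c_2-w^\top e$. Then $f=q_1g+q_2A_0x$ and $w^\top e=q_1k_0-q_2t$. Therefore
\[
(1-t)q_1-a_0q_2=c_1,\qquad k_0q_1+(1-t)q_2=c_2 .
\]
This system is solvable for all $(c_1,c_2)$, so its determinant $M=(1-t)^2+k_0a_0$ is positive. The choices $(0,1)$ and $(1,0)$ give
\[
a=\frac{a_0}M,\qquad A(Y)x=\frac{1-t}{M}A_0x+ag,\qquad k=\frac{k_0}M .
\]
In particular $a|g|^2\le ak_0/\mu\le1/\mu$. Together with $a\le|x|^2/\mu$, this gives $a|g|\le|x|/\mu$.

The first inequality now follows from $a_0-a-ka_0^2=a(t^2-2t)$. If $|t|\le1/2$, the second follows from $|1-t|/M\le2$. If $|t|>1/2$, it follows from $|A(Y)x|^2\le a/\mu\le4at^2/\mu\le4(\hat g^\top x)^2/\mu^2$.
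\end{proof}

Let $C_1$ be an upper bound for $\|X\|^4/\mu^2$ on $\cB$. On $\cE$ define
\[
\varepsilon_i=\dist\big(\gamma_i-a_i,\,[0,C_1k_i]\big)+|\eta_i^\top A_ix_i|,\qquad \tau_i=\frac{z_i^\top b}{\sqrt n\,|b|},
\]
with $\tau_i=0$ if $b=0$.

\begin{lemma}\label{lem:weights}
Let $\cS\subset\cE$ be the event that the fit is regular and $\xi$ lies in a given Borel set. For either choice of $\omega$,
\[
\E[\varepsilon_i^2;\cB\cap\cS]\le C\Big(\frac1n+|m_i|^2\Big)+C\,\E\big[\min(1,|w|^2)+\tau_i^2;\ \cB\cap\cS\big].
\]
\end{lemma}
\begin{proof}
The quantities $1_{\cS}$, $w$ and $\tau_i$ are constant on the regular points of a leaf. Also $\varepsilon_i\le C$ on $\cB$, which handles $|w|=\infty$, and $\mathbb P(\cB^c)\le C/n$. By Lemma~\ref{lem:law}, it suffices to prove
\begin{equation}\label{eq:leafgoal}
\nu_Z(\varepsilon_i^21_{\cB})\le C\big(n^{-1}+|m_i|^2+|w|^2+\tau_i^2\big)
\end{equation}
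for a leaf with $|w|\le1$ and $|\tau_i|\le1$ that passes through a regular point $Z\in\cB$.

\emph{Step 1: the law of the $i$th row.} Parametrize the leaf by its $i$th row $z=z_i+\zeta$. Let $\nu_0$ be $\rho_i$ conditioned on $z^\top b=z_i^\top b$. By Lemma~\ref{lem:slice}, $W_2(\nu_0,\rho_i)\le C(1+\sqrt n|\tau_i|)$.

Let $\nu_1\propto e^{-\tilde\varphi}\nu_0$, where $\tilde\varphi(z)=\sum_{j\ne i}\varphi_j(z_j-w_j(z-z_i))$. The function $\tilde\varphi$ is convex. Since $Z\in\cB$,
\[
|\nabla\tilde\varphi(z)|\le C_0\sqrt n\,|w|+\kappa|w|^2|z-z_i| .
\]
As $\E_{\nu_0}|z-z_i|^2\le Cn$, (F1) applied to $\nu_1$ gives $W_2(\nu_0,\nu_1)\le C\sqrt n\,|w|$.

Finally $\nu_Z\propto J^\sigma\nu_1$. By \eqref{eq:J}, $\sqrt J$ is a seminorm of $(\zeta,1)$. So (F2) bounds the second moment of $d\nu_Z/d\nu_1$ under $\nu_1$ by a constant. Hence $\mathrm{KL}(\nu_Z|\nu_1)\le C$, and $W_2(\nu_Z,\nu_1)\le C$ by (F1). We can therefore couple $z\sim\nu_Z$ with $z'\sim\rho_i$ so that
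\begin{equation}\label{eq:coupling}
\E|z-z'|^2/n\le C\big(n^{-1}+|w|^2+\tau_i^2\big).
\end{equation}

\emph{Step 2: reduction to fixed quadratic forms.} In the definition of $\varepsilon_i$ only, clip the entries of $\Lambda$ to an interval $[h,1/h]$. At regular points, $K_i$ and $A_i$ are recovered as $h\to0$. By Fatou's lemma, it is enough to prove \eqref{eq:leafgoal} for the clipped quantities, uniformly in $h$.

The matrix $Y_0=X_{-i}+wx_i^\top$ is constant on the leaf. So are $A_0$ and $\hat g$ from Lemma~\ref{lem:algebra}. Write $x$ and $\eta$ for $x_i$ and $\eta_i$ as functions of $z$, and put
\[
\Theta(z)=\big|x^\top A_0x-\tr(\Sigma_iA_0)/n\big|+|\eta^\top A_0x|+|\hat g^\top x|+|\hat g^\top\eta| .
\]
By Lemma~\ref{lem:algebra}, $|\gamma_i-\tr(\Sigma_iA_0)/n|\le C/n$, and on $\cB$ we have $\varepsilon_i\le C(n^{-1}+\Theta(z))$. Under $\rho_i$, the Poincar\'e inequality and \eqref{eq:orth} give $\E\Theta(z')^2\le C(n^{-1}+|m_i|^2)$.

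On $\cB$, if $|z-z'|\le\sqrt n$, then $|\Theta(z)-\Theta(z')|\le C|z-z'|/\sqrt n$. Otherwise we use $\varepsilon_i\le C$. In both cases
\[
\varepsilon_i1_{\cB}\le C\big(n^{-1}+\Theta(z')+|z-z'|/\sqrt n\big),
\]
and \eqref{eq:leafgoal} follows from \eqref{eq:coupling}.
\end{proof}

For $\omega=\theta\ne0$ we have
\begin{equation}\label{eq:wtheta}
\min(1,|w|^2)\le2\theta_i^2/|\theta|^2 .
\end{equation}
Also $\sum_i\tau_i^2\le C$ on $\cB$. Lemma~\ref{lem:weights} therefore gives
\begin{equation}\label{eq:epstheta}
\E\Big[\sum_i\varepsilon_i^2;\ \cB\cap\cE\cap\{\theta\ne0\}\Big]\le C\qquad\text{for }\omega=\theta .
\end{equation}

\subsection{The Non-Gaussian Term}

\begin{lemma}\label{lem:eta}
\begin{enumerate}
\item[(i)] $\E[\sum_i(\eta_i^\top f_i)^2;\ \cB\cap\{|\hb|>\alpha\sqrt n\}]\le C\alpha^{-2}$.
\item[(ii)] If each $\dot\ell_j$ is $\kappa$-Lipschitz, then $\E[\sum_i(\eta_i^\top f_i)^2;\cB]\le C$.
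\end{enumerate}
\end{lemma}
\begin{proof}
By Fatou's lemma, we may assume that the problem is smooth. For fixed $i$ and $|t|\le1$, replace $\ell_i$ by the linear loss $u\mapsto-tu$. This gives another smooth problem, whose quantities we mark with the argument $t$. We have $\theta_i(t)=t$ and $\hb(t)=\nabla G_i(tx_i)$. By \eqref{eq:path},
\begin{equation}\label{eq:integral}
\eta_i^\top f_i=\int_0^{\theta_i}\eta_i^\top A_i(t)x_i\,dt .
\end{equation}

Let $I_i$ be the open interval between $0$ and $\theta_i$. The function $t\mapsto u_i(t)=x_i^\top\hb(t)$ is nondecreasing, and $\theta_i$ is the root of the strictly increasing function $t+\dot\ell_i(u_i(t))$. Thus $t\in I_i$ if and only if $t\,(t+\dot\ell_i(u_i(t)))<0$. This is a condition on $\xi(t)$.

There is $C_2\ge1$ such that, on $\cB$ and for $t\in I_i$, we have $|\hb(t)-\hb|\le C_2$, and in case (ii) also $|\theta(t)-\theta|\le C_2$. The event $\{|b|\le2C_2\}$ contributes at most $C$, by Lemma~\ref{lem:crude}. So does $\{|\theta|\le2C_2\}$, since $|\eta_i^\top f_i|\le C|\theta_i|$. On the remaining part of the event in (i) or (ii), every $t\in I_i$ satisfies
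\[
|b(t)|\ge C_2\qquad\text{and}\qquad
\begin{cases}|\hb(t)|\ge\alpha\sqrt n/2&\text{in case (i)},\\ |\theta(t)|\ge C_2&\text{in case (ii)}.\end{cases}
\]
Let $\cS_{i,t}$ be the event that $t\in I_i$ and these lower bounds hold. It is determined by $\xi(t)$. By \eqref{eq:integral} and Cauchy--Schwarz, the remaining contribution is at most
\[
\int_{-1}^1\sum_i\E\big[\varepsilon_i(t)^2;\ \cB\cap\cS_{i,t}\big]\,dt .
\]

Apply Lemma~\ref{lem:weights} to each modified problem, with $\omega=\theta(t)$. On $\cB\cap\cS_{i,t}$, \eqref{eq:wtheta} bounds $\min(1,|w(t)|^2)$ by $2t^2/|\theta(t)|^2$. In case (i), this is at most $C/(\alpha^2n)$ by \eqref{eq:size}. In case (ii), it is at most $8\theta_i^2/|\theta|^2$, because $|\theta|\le2|\theta(t)|$. On the same event $1+|b|\le3|b(t)|$, and monotonicity gives $|x_i^\top(\hb(t)-\hb)|\le|x_i^\top f_i|$. Hence
\[
|\tau_i(t)|\le C\,\frac{|z_i^\top b|/\sqrt n+|x_i^\top f_i|+|m_i|}{1+|b|}.
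\]
Summing over $i$ and using \eqref{eq:means} and Lemma~\ref{lem:crude} completes the proof.
\end{proof}

\subsection{Curvature in the Direction of the Fit}

For nonsmooth losses, $K$ need not be bounded. We only have to control it in the direction $u$.

\begin{lemma}\label{lem:curv}
\begin{enumerate}
\item[(i)] If $R$ is as in Theorem~\ref{thm:main}(b), then $u^\top Ku\le\kappa|\hb|^2$ on $\cE$.
\item[(ii)] In general, $\E\big[u^\top Ku/|\hb|^4;\ \cB\cap\cE\cap\{|b|>\alpha\sqrt n\}\big]\le C\alpha^{-5}n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $t>0$ we have $\partial R_2(t\hb)=\partial R_2(\hb)$. So $v_t=v+\nabla R_1(t\hb)-\nabla R_1(\hb)$ satisfies $\nabla R^*(v_t)=t\hb$. Let $h$ be a limit point of $(v_t-v)/(t-1)$ as $t\to1$. Then $|h|\le\kappa|\hb|$ and $Qh=\hb$. Since $QX^\top KXQ\preceq Q$, we get $u^\top Ku\le h^\top Qh\le\kappa|\hb|^2$.

(ii) The optimal value of the problem is
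\[
\Phi(Z)=\max_{\theta\in[-1,1]^n}\Big\{-\sum_j\ell_j^*(-\theta_j)-R^*(X^\top\theta)\Big\}.
\]
Each function in the maximum becomes convex in $Z$ after adding $\|Z\|_F^2/(2\mu)$, and hence so does $\Phi$. Almost everywhere $\nabla\Phi=-\theta b^\top/\sqrt n$, so $\|\nabla\Phi\|_F\le C\sqrt n\,\|X\|$.

Let $\Phi_h$ be a mollification of $\Phi$ with bandwidth $h\le1$, and let $H$ be a matrix with rows in $\cU$. At a regular point, $\theta b^\top$ is differentiable. So by \eqref{eq:deriv}, as $h\to0$,
\[
n\nabla^2\Phi_h[H,H]\to g^\top Kg-\theta^\top HQH^\top\theta,\qquad g=H\hb+XQH^\top\theta .
\]
Using $QX^\top KXQ\preceq Q$ again, we find that on $\cE$
\begin{equation}\label{eq:hess}
(H\hb)^\top K(H\hb)\le2n\lim_{h\to0}\big(\nabla^2\Phi_h[H,H]+2\|H\|_F^2/\mu\big).
\end{equation}
The expression under the limit is nonnegative for all $Z$ and $h$.

Put $\psi(q)=q/\max(|q|,\alpha\sqrt n)$. This map is bounded by one and is $1/(\alpha\sqrt n)$-Lipschitz. Let $\phi:\R\to[0,1]$ be $1$-Lipschitz, supported in $[-C,C]$, and such that $\phi(\|X\|)=1$ on $\cB$. Consider the vector field
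\[
H(Z)=\phi(\|X\|)\,X\psi(\hb)\,\psi(b)^\top .
\]
It has compact support and $\|H\|_F\le C$. By Lemma~\ref{lem:sobolev},
\[
\E\|\nabla H\|_F^2\le C+\frac{C}{\alpha^2n}\sum_i\E\|D_i\|_F^2\le\frac C{\alpha^2}.
\]
Integration by parts in $Z$, followed by (F3) for the product density, gives
\[
\E\nabla^2\Phi_h[H,H]=\E\big[\langle\nabla\Phi_h,H\rangle\,\delta H\big]-\E\langle\nabla\Phi_h,(\nabla H)H\rangle\le C\sqrt n/\alpha .
\]
By \eqref{eq:hess} and Fatou's lemma, $\E[(H\hb)^\top K(H\hb);\cE]\le Cn^{3/2}/\alpha$. On the event in (ii), $H\hb=u\,|b|/|\hb|$. Therefore $u^\top Ku/|\hb|^4\le(H\hb)^\top K(H\hb)/(\alpha^4n^2)$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

It suffices to bound all expectations on $\cB$. On $\cG\setminus\cE$ we have $b=0$ and $r_i=x_i^\top f_i$. By Lemma~\ref{lem:crude}, this event contributes at most $C/n$ to $\E\Delta^2$. If $\theta=0$, all $r_i$ vanish. So we work on $\cB\cap\cE\cap\{\theta\ne0\}$, and restrict the expectations below to this event. By \eqref{eq:means} and Lemma~\ref{lem:sobolev}, the first two terms of \eqref{eq:decomp} satisfy
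\begin{equation}\label{eq:firsttwo}
\E\sum_i\big((m_i^\top f_i)^2+S_i^2\big)\le C .
\end{equation}

\emph{Part (c).} Take $\omega=\theta$. Here $\Lambda_j\ge1/\kappa$, so $k_i\le\kappa|w|^2$. Since $|\gamma_i-a_i|\le C$, \eqref{eq:wtheta} gives
\[
|\gamma_i-a_i|\le\varepsilon_i+C\theta_i^2/|\theta|^2 .
\]
The claim follows from \eqref{eq:decomp}, \eqref{eq:epstheta}, \eqref{eq:firsttwo} and Lemma~\ref{lem:eta}(ii).

\emph{Part (b) and the first bound in (a).} Both bounds are trivial if $\alpha\sqrt n$ is below a constant, so assume that it is large. Take $\omega=u$ and $\cS=\cE\cap\{|\hb|>\alpha\sqrt n\}$. On $\cB\cap\cS$, \eqref{eq:size} gives
\[
u_{-i}^\top\theta_{-i}\ge\mu|\hb|^2-C|\hb|\ge\mu|\hb|^2/2 .
\]
Block inversion gives $u_{-i}^\top K_iu_{-i}\le u^\top Ku$. Hence $|w|^2\le C/(\alpha^2n)$ and $k_i\le Cu^\top Ku/|\hb|^4$ for all $i$. By Lemma~\ref{lem:weights}, $\E[\sum_i\varepsilon_i^2;\cS]\le C\alpha^{-2}$. Combining this with \eqref{eq:decomp}, \eqref{eq:firsttwo} and Lemma~\ref{lem:eta}(i), we obtain on $\cS$
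\[
\Delta\le\Delta'+C\,\frac{u^\top Ku}{|\hb|^4},\qquad\text{where}\quad\E[\Delta'^2;\cS]\le\frac C{\alpha^2n}.
\]
Lemma~\ref{lem:curv}(i) now gives (b). Since $\dist(\hb,\mathcal I)=|b|\le|\hb|$, Lemma~\ref{lem:curv}(ii) gives the first bound in (a).

\emph{The second bound in (a).} Take $\omega=\theta$ again. Whatever the value of $k_i$, we have $0\le a_i\le\gamma_i+\varepsilon_i$. By the definition of $S_i$,
\[
|r_i|\le|x_i^\top f_i|+|\theta_i|\gamma_i+\varepsilon_i\le|x_i^\top f_i|+|z_i^\top f_i|/\sqrt n+|\eta_i^\top f_i|+|S_i|+\varepsilon_i .
\]
Lemma~\ref{lem:crude}, \eqref{eq:epstheta} and \eqref{eq:firsttwo} give $\E[\Delta^2;|b|\le\alpha\sqrt n]\le C(\alpha^2+1/n)$. Thus $\E\Delta\le C(\alpha+\alpha^{-5}n^{-1/2})$. Choose $\alpha=n^{-1/12}$. \qed

\subsection{Proofs of Propositions~\ref{prop:generic} and~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix $y$. After rescaling $v$, the optimality conditions for $\lambda R$ are
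\begin{equation}\label{eq:lambda}
X\beta(\xi)=u(\xi),\qquad X^\top\theta(\xi)=\lambda v .
\end{equation}
If $\hb\ne0$, then $\theta\ne0$ by \eqref{eq:size}. So it suffices to treat solutions in the open set $\{\xi:\theta_j\ne0,\ \beta_k\ne0\}$, for fixed $j$ and $k$.

Fix the entries of $X$ outside row $j$ and column $k$. Collect the other $n+p-1$ entries, together with $\lambda$, in a vector $q\in\R^{n+p}$. The system \eqref{eq:lambda} is affine in $q$, and its linear part is invertible. To see this, suppose that $H\beta=0$ and $H^\top\theta=\lambda'v$, where $H$ is supported on row $j$ and column $k$. Then $\lambda'v^\top\beta=0$, so $\lambda'=0$ because $v^\top\beta\ge\mu|\beta|^2>0$. The conditions $\beta_k\ne0$ and $\theta_j\ne0$ then force $H=0$.

Thus \eqref{eq:lambda} defines a locally Lipschitz map $\xi\mapsto q(\xi)$ between spaces of equal dimension. The points at which $P$ or $Q$ fails to exist form a null set, by Rademacher's theorem, so their image is null. The image of the critical points is null by the area formula. At any other $\xi$, differentiating \eqref{eq:lambda} along $q(\xi)$ writes its $\xi$-derivative as a product of two invertible matrices. So $J>0$ and the fit is regular.

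Hence, for each $y$, the event $\cG$ holds for Lebesgue-almost every $(\lambda,X)$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the entries of $X$ be independent $N(0,1/n)$, let $\ell_j(u)=-u$, and define $R$ by
\[
R^*(v)=\sum_k\Big(\frac{v_k^2}4-\frac{h^2}2\cos\frac{v_k}h\Big),\qquad h>0 .
\]
Then $\nabla R^*(0)=0$, and $Q$ is diagonal with entries $(1+\cos(v_k/h))/2\in[0,1]$. So the assumptions hold and the fit is always regular. We have $\theta_j=1$, $v=\sum_jx_j$ and $A_i=Q$. Consequently
\[
r_i=x_i^\top\big(\nabla R^*(v)-\nabla R^*(v-x_i)\big)-x_i^\top Qx_i
=-\frac12\sum_kx_{ik}^2\cos\frac{v_k}h+O\Big(h\sum_k|x_{ik}|\Big).
\]
The variables $Y_k=\cos(v_k/h)\sum_ix_{ik}^2$ are independent and have bounded fourth moments. By the Riemann--Lebesgue lemma, as $h\to0$ with $n$ fixed, $\E Y_k\to0$ and $\E Y_k^2\to\frac12\E(\sum_ix_{ik}^2)^2\ge\frac12$. For small $h$, the sum $\sum_kY_k$ thus has second moment at least $n/4$ and fourth moment at most $Cn^2$. H\"older's inequality gives $\E|\sum_kY_k|\ge c\sqrt n$. Finally, $\frac1n\sum_ir_i+\frac1{2n}\sum_kY_k\to0$ in $L^1$ as $h\to0$.
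\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:svm} and~\ref{cor:square}}

\begin{proof}[Proof of Corollary~\ref{cor:svm}]
The labels are discrete, so $X$ has a density given $y$. For fixed $y$, the set of designs on which $\cG$ fails at ridge parameter $\mu$ is $\sqrt\mu$ times the corresponding set at parameter $1$. It is null for almost every $\mu$, by the proof of Proposition~\ref{prop:generic}, and hence for every $\mu$.

Put $g=X^\top y$. From $1-t\le(1-t)_+\le1-t+t^2/4$, the objective at $\beta$ lies between
\[
n-g^\top\beta\qquad\text{and}\qquad n-g^\top\beta+(\|X\|^2+2\mu)|\beta|^2/4 .
\]
Comparing $\hb$ with the minimizer of the upper bound gives $|\hb|\ge|g|/(\|X\|^2+2\mu)$. So $\hb\ne0$, and the fit is regular, almost surely.

Given $y$ and $X(I-\Pi)$, the norm $|g|$ is a $1$-Lipschitz function of $Z$. The Cram\'er--Rao bound $\Sigma_j\succeq\Pi/\kappa$ shows that its second moment is at least $(p-\kappa)/\kappa$. By (F1) and (F4), $|\hb|>c\sqrt n$ with probability at least $1-Ce^{-cn}$. Theorem~\ref{thm:main}(b) gives $\E\Delta^2\le C/n$.

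The same lower bound holds for $|\hbi|$, since $|f_i|\le\|X\|/\mu$. Given such an $\hbi$, the variable $x_i^\top\hbi$ is log-concave with variance at least $c$, so its density is at most $C$. For $t>0$, the misclassification errors satisfy
\[
|\alo-\loo|\le\frac1n\sum_i1\{|x_i^\top\hbi|\le t\}+\frac{\Delta^2}{t^2}.
\]
Take expectations and set $t=n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Let $\hb^T$ be the fit on a subset $T$ of the observations, and let $g=(\dot\ell_j(0))_j$. Strong convexity gives $\mu|\hb^T|\le\|X\|\,|g|$, which is at most $C\sqrt n$ with probability at least $1-2e^{-n}$. For $j\in T$, \eqref{eq:path} and monotonicity give
\[
|\dot\ell_j(x_j^\top\hb^T)|\le|\dot\ell_j(x_j^\top\hb^{T\setminus j})|\le|g_j|+\kappa|x_j^\top\hb^{T\setminus j}| .
\]
The vector $x_j$ is independent of $\hb^{T\setminus j}$. By (F1) and a union bound, with probability at least $1-Cn^{-2}$, all these scores with $|T|\ge n-1$ are smaller than $L=C\sqrt{\log n}$.

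On this event, clipping each $\dot\ell_j$ to $[-L,L]$ changes none of $\hb$, $\hbi$, $\theta$, $P$ and $Q$. Replace the clipped losses by $\ell_j(L\,\cdot)/L^2$, and the regularizer by $R(L\,\cdot)/L^2$. This divides $\Delta$ by $L$ and produces a problem covered by Theorem~\ref{thm:main}(c). So the event contributes at most $CL^2/n$ to $\E\Delta^2$.

Finally, $\Delta\le2\|X\|^2|\theta|/(\mu\sqrt n)$ and $|\theta|\le(1+\kappa\|X\|^2/\mu)|g|$. Hence $\E\Delta^4\le C$, and by Cauchy--Schwarz the complementary event contributes at most $C/n$.
\end{proof}

\end{document}
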